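# Identifiability and Estimation for Renewal Process with Compositional Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated recordings of a point process vary for two reasons: the intervals between events are random, and each trial runs on its own randomly warped clock. We show that for renewal processes the two can be separated nonparametrically, with the expected number of events per trial held fixed. Suppose that the warping functions fix the ends of the observation window, are centered, are independent of the events, and have slopes bounded above and below. Suppose also that the interval law has no dead time. Then the law of one trial determines the template, the law of the warping, and the interval law on the window. We give strongly consistent estimators of the template and of the interval law.

We then ask when the interval law can be estimated uniformly over all warping laws. For a class of densities with regular behavior at the origin, this is possible exactly when $\sum_k \log k/|\log P(N\ge k)|=\infty$, where $N$ is the number of events in a trial. The same condition decides whether the law of $N$ alone determines the interval density within that class. Gamma, Weibull and lognormal intervals satisfy the condition, and inverse Gaussian intervals do not.

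## 1 Introduction

Neural spike trains are rarely Poisson, because the chance of a spike depends on the time since the previous one. A standard way to model this dependence is to run a renewal process on a nonuniform clock [3, 14]. The model has two unknowns: a template, which describes the speed of the clock, and an interval law, which describes the regularity of the events. In repeated trials there is a third, because the clock itself changes from trial to trial.

Schluck, Wu and Srivastava [19] call this trial-to-trial warping *compositional noise*. For Poisson processes they observe that warping preserves the total intensity, which can therefore be estimated from event counts. They estimate the template by a Karcher mean under a phase distance. Their estimator is consistent when first the total intensity and then the number of trials tend to infinity. They close by proposing an extension beyond the Poisson case, to conditional intensities. The main obstacle is identifiability: an irregular train may come from irregular intervals or from an irregular clock.

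Existing methods avoid this ambiguity by restricting one of its sources. Bigot et al. [4] treat Poisson processes under random shifts of known law. Panaretos and Zemel [16] let the expected number of events per trial grow. Xu, Carin and Zha [21] fit parametric conditional intensities with piecewise linear warping. Recent work on sparse trials [6, 17] assumes conditionally independent points, and finds that the mean distribution is not identifiable when their number is bounded. In neuroscience, a single irregularity parameter can be estimated if the rate varies slowly [1, 15]. Without restrictions, rate variability and spiking irregularity cannot be separated [2]. Indeed, a non-Poisson renewal process can have exactly the law of a Poisson process with a random rate [13].

In this paper the template, the interval law and the warping law are all unknown and nonparametric, and only the number of trials grows. We prove two theorems.

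- **Theorem 1.** If the warping is independent of the events, and is centered with bounded slopes as in [19], then the model is identifiable and consistently estimable for every interval law without dead time. No density is needed, and no bound is placed on how quickly the slopes oscillate.
- **Theorem 2.** For regular interval densities (Definition 1), estimation of the interval law uniformly over all warping laws is possible if and only if an explicit series diverges. In that case the counts alone suffice. Thus the observation of [19] that counts determine one number, the total intensity, extends to a whole function.

Theorem 2 has antecedents in analysis. The link between convolution powers and Müntz's theorem goes back to Ginsberg and Newman [9]; see also [18] for kernels whose powers fail to span. Recovering a kernel from the values of its powers at one point is akin to the inverse spectral problems solved by Buterin [7] for smooth kernels of finite order at the origin. Our uniqueness proof also covers nonsmooth kernels and kernels that vanish to infinite order. Our converse uses a coefficient inequality modeled on that of Clarkson and Erdős [8], and a construction with iterated exponentials adapted from the timing of games [11].

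Section 2 presents the model and the estimators. Section 3 proves Theorem 1, and Section 4 treats unrestricted warping. Examples are given in Section 5 and limitations in Section 6. The longer proofs are in the Appendix.

## 2 Method

### 2.1 Review of Renewal Process and Time Warping

Let $X_1,X_2,\dots$ be i.i.d. nonnegative intervals with distribution function $G$. Put $U_0=0$, $U_k=X_1+\dots+X_k$ and $G_k(t)=P(U_k\le t)$. We say that $G$ has *no dead time* if
$$G(0)=0\quad\text{and}\quad G(x)>0\ \text{ for all }x>0 .$$

Let $\Gamma$ be the group of increasing bijections of $[0,1]$ with a continuous positive derivative. A *template* is a density $f$ whose distribution function $F$ belongs to $\Gamma$. The noise-free process $R$ consists of the points $F^{-1}(U_k)$ with $U_k<1$. If $G$ has density $p$, the conditional intensity of $R$ is
$$f(t)\,\frac{p(F(t)-F(t_*))}{1-G(F(t)-F(t_*))},$$
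where $t_*$ is the last event before $t$, or $0$ if there is none. The choice $G(x)=1-e^{-\Lambda x}$ gives the Poisson model of [19]. The process depends on $G$ only through its restriction to $[0,1)$.

We write $\|\cdot\|$ for the $\mathbb L^2[0,1]$ norm. The phase distance of [19] is
$$d_{ext}(f_1,f_2)=\Big\|\sqrt{(F_1^{-1})'}-\sqrt{(F_2^{-1})'}\Big\| .$$

### 2.2 Renewal Process with Compositional Noise

One trial is $S=\gamma^{-1}(R)$, where $\gamma\in\Gamma$ is random. With $Q=\gamma^{-1}\circ F^{-1}$, we record the trial as the sequence
$$S_k=Q(U_k\wedge 1),\qquad k\ge 0 . \tag{1}$$
The number of events is $N=\#\{k\ge1:U_k<1\}$, and $S_k=1$ for $k>N$. Note that $N$ does not depend on $Q$. We observe $n$ independent trials.

### 2.3 What Trials with Many Events Reveal

In this subsection $G$ has no dead time. We show that a trial with many events uses nearly all the time available to it, and fills that time evenly.

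**Lemma 1.** *If $0<t<t'$, then $G_k(t)\le G_{k-1}(t)=O(k^{-2})\,G_k(t')$.*

*Proof.* Let $x=(t'-t)/2$, and choose $x'\in(0,x)$ with $q=G(x)-G(x')>0$. Count the pairs $i<j\le k$ for which $X_i,X_j\in(x',x]$ and the other $k-2$ intervals sum to at most $t$. If such a pair exists, then $U_k\le t'$, so there are at most $(t'/x')^2$ such pairs. Taking expectations gives
$$\binom k2q^2G_{k-2}(t)\le (t'/x')^2G_k(t').$$
Finally, $G_k\le G_{k-1}\le G_{k-2}$. ∎

**Lemma 2.** *Let $D_k=\max_{j\le k}X_j$ and $E_k=\sup_{u\in[0,1]}|U_{\lfloor ku\rfloor}-uU_k|$. Conditionally on $N\ge k$, we have $U_k\to1$ and $D_k\to0$ in probability, and $E_k/D_k^{1/3}$ has mean at most $3$.*

*Proof.* We have $P(U_k\le1-\epsilon)\le G_{k-1}(1-\epsilon)$ and $P(D_k>\epsilon,\,U_k<1)\le kG_{k-1}(1-\epsilon)$. Also $P(N\ge k)\ge G_k(1-\epsilon/2)$. Lemma 1 gives the two limits.

Now condition on the unordered collection of the first $k$ intervals, with $U_k<1$. Then $U_j$ is a sum of $j$ draws without replacement. Its mean is $jU_k/k$, and its variance is at most $\sum_{i\le k}X_i^2\le D_k$. Since $U_k/k\le D_k$, each $U_{\lfloor ku\rfloor}-uU_k$ has second moment at most $2D_k$. By monotonicity between the points $u=l/L$, the mean of $E_k$ is at most $1/L+\sqrt{2LD_k}$. Take $L=\lceil D_k^{-1/3}\rceil$. ∎

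**Lemma 3.** *In (1), let $Q$ be any random increasing homeomorphism of $[0,1]$, independent of the intervals.*

1. *Conditionally on $N\ge k$, the function $u\mapsto S_{\lfloor ku\rfloor}$ converges in law to $Q$.*
2. *Let $0<t<1$ and $\tau(t)=\operatorname{ess\,sup}Q^{-1}(t)$. If $G$ is continuous at $1-\tau(t)$, then*
$$\lim_{k\to\infty}P(N>k\mid S_k\le t)=G(1-\tau(t)). \tag{2}$$

*Proof.* Conditioning on $N\ge k$ does not change the law of $Q$ or its independence of the intervals. By Lemma 2, $\sup_u|S_{\lfloor ku\rfloor}-Q(u)|\to0$ in probability. This proves the first claim.

The event $\{S_k\le t\}$ equals $\{U_k\le Q^{-1}(t)\}$, so it forces $U_k\le\tau=\tau(t)$. For small $\epsilon>0$, Lemma 1 gives
$$P(U_k\le\tau-2\epsilon\mid S_k\le t)\le\frac{G_k(\tau-2\epsilon)}{P(Q^{-1}(t)>\tau-\epsilon)\,G_k(\tau-\epsilon)}\to0 .$$
Thus $U_k\to\tau$ in conditional probability. The interval $X_{k+1}$ is independent of $(U_k,Q)$, and $N>k$ means $X_{k+1}<1-U_k$. This proves (2). ∎

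A burst of events before time $t$ therefore pins the random clock at a known value. Because the warping fixes the end of the window, the time remaining on that clock is then known as well.

### 2.4 Estimation Method

The template is estimated with the closed-form Karcher mean of [19, 20], applied to selected trials.

#### Algorithm 1: Template Estimation

1. Put $i_0=0$. Let $i_k$ be the first trial after $i_{k-1}$ with at least $k$ events, and let $K_n=\max\{k:i_k\le n\}$.
2. In trial $i_k$, compute $d=\max_{j\le k}(S_j-S_{j-1})$ and $B=\lceil d^{-1/4}\rceil$. For $b=1,\dots,B$, set
$$Z_k(u)=\sqrt{B\,\big(S_{\lfloor kb/B\rfloor}-S_{\lfloor k(b-1)/B\rfloor}\big)},\qquad \tfrac{b-1}B<u\le\tfrac bB .$$
3. Let $\bar Z=(1+Z_1+\dots+Z_{K_n})/(1+K_n)$. Define $\hat f$ by $\sqrt{(\hat F^{-1})'}=\bar Z/\|\bar Z\|$.

The interval law is estimated by minimum distance. We describe the method abstractly, since it will be used twice. Suppose that the observations lie in a compact metric space. Let $(g_l)$ be dense in the unit ball of the continuous functions on that space, and put
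$$\rho(P,P')=\sum_{l\ge1}2^{-l}\Big|\int g_l\,d(P-P')\Big| .$$
Let $\Theta_1\subset\Theta_2\subset\cdots$ be compact metric parameter sets, on each of which $\vartheta\mapsto P_\vartheta$ is weakly continuous. Fix a dense sequence in each $\Theta_r$.

#### Algorithm 2: Interval Law Estimation

1. Compute the empirical law $P_n$ of the observations.
2. Find the least $r$ whose dense sequence contains a point $\vartheta$ with $\rho(P_n,P_\vartheta)<n^{-1/4}$.
3. Return the first such point, or a fixed default if no such $r$ exists.

**Lemma 4.** *Suppose that the true parameter $\vartheta_0$ lies in $\Theta_r$. Almost surely, the output eventually lies in $\Theta_r$, and each of its limit points $\vartheta$ satisfies $P_\vartheta=P_{\vartheta_0}$.*

*Proof.* We have $E\rho(P_n,P_{\vartheta_0})^6=O(n^{-3})$. By the Borel–Cantelli lemma, $\rho(P_n,P_{\vartheta_0})=o(n^{-1/4})$ almost surely. Hence level $r$ is eventually feasible in Step 2, and the law of the output is within $2n^{-1/4}$ of $P_{\vartheta_0}$. Continuity gives the claim. ∎

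In the first application, the observations are the sequences $(S_k)\in[0,1]^{\mathbb N}$. The set $\Theta_r$ consists of pairs: a law on $[0,1]$ for $X_1\wedge1$, and a law for $Q$ on the increasing bijections with $Q$ and $Q^{-1}$ both $r$-Lipschitz. These bijections form a compact set in the uniform norm, so $\Theta_r$ is weakly compact. The map (1) is continuous, so $\vartheta\mapsto P_\vartheta$ is continuous. We denote the resulting estimator of $G$ by $\hat G$.

## 3 Asymptotic Theory on Identifiability and Consistency

We use the following assumptions.

1. The interval law $G$ has no dead time.
2. The template $f$ is continuous and positive on $[0,1]$. The warping functions are i.i.d. in $\Gamma$ and independent of the intervals. They are centered, meaning that $E\sqrt{(\gamma^{-1})'(t)}$ does not depend on $t$.
3. There is a constant $L$, not necessarily known, with $1/L\le\gamma'\le L$ almost surely.

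Assumptions 2 and 3 correspond to the conditions on the template and the warping in [19].

**Theorem 1.** *Let the model be fixed, and let $n\to\infty$.*

1. *Under Assumptions 1 and 2, the law of one trial determines $f$ and the law of $\gamma$. Moreover, $d_{ext}(\hat f,f)\to0$ almost surely.*
2. *Under Assumptions 1–3, it also determines $G$ on $[0,1)$, and hence the conditional intensity when $G$ has a density. Almost surely, $\hat G(x)\to G(x)$ at every continuity point $x\in[0,1)$ of $G$.*

*Proof.* By Lemma 3, the law of a trial determines the law of $Q$. The chain rule and the centering condition give
$$E\sqrt{Q'}=c\,\sqrt{(F^{-1})'}$$
for a constant $c>0$. Since $\|\sqrt{(F^{-1})'}\|=1$, this determines $F$. It then determines the law of $\gamma^{-1}=Q\circ F$.

The trials $i_k$ in Algorithm 1 are independent, and trial $i_k$ has the law of a trial conditioned on $N\ge k$. Each such event has positive probability, so $K_n\to\infty$ almost surely. In trial $i_k$, the ratio $d/D_k$ lies between $\min Q'$ and $\max Q'$. Lemma 2 therefore gives $B\to\infty$ and $BE_k\to0$ in probability. By the mean value theorem,
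$$Z_k(u)^2=Q'(\xi)\,\big(U_k+O(BE_k)\big),\qquad |\xi-u|\le 1/B+E_k+1-U_k .$$
Since $Q'$ is uniformly continuous, $\|Z_k-\sqrt{Q'}\|\to0$ in probability. As $\|Z_k\|\le1$, it follows that $EZ_k\to E\sqrt{Q'}$ in $\mathbb L^2$. The strong law for independent bounded variables in a Hilbert space gives $\bar Z\to c\sqrt{(F^{-1})'}$ almost surely. Normalizing proves Part 1.

For Part 2, the true parameter lies in some $\Theta_r$. Take any other parameter that gives the same law of $(S_k)$, and call its interval law $\tilde G$. Then $\tilde G(0)=P(S_1=0)=0$. Also $\tilde G(x)>0$ for all $x>0$, because $N$ is unbounded. Thus Lemma 3 applies to both parameters. They have the same law of $Q$, and hence the same function $\tau$.

The function $\tau$ is $r$-Lipschitz with $\tau(0)=0$ and $\tau(1)=1$, so it takes every value in $(0,1)$. By (2), $G$ and $\tilde G$ agree at their common continuity points in $(0,1)$, and therefore on $[0,1)$. Lemma 4 now gives the convergence of $\hat G$. ∎

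Assumption 1 cannot simply be omitted. Suppose that $X_1>1/2$ almost surely, that $\gamma$ is the identity, and that $F$ is the identity on $[0,1/2]$. Then each trial has at most one event, and the pairs $(G,F)$ and $(G\circ F,\mathrm{id})$ give the same data.

## 4 Extension to Unrestricted Time Warping

The convergence in Theorem 1 may depend on the warping law. Formula (2) also loses its force without Assumption 3, since $\tau$ can then equal $1$ throughout $(0,1]$. We now determine when the interval law can be estimated regardless of the warping.

### 4.1 Regular Interval Densities

From now on, an interval density is identified with its restriction to $(0,1]$, up to null sets. Thus $\int_0^1p\le1$, and $P(N\ge k)=G_k(1)$.

**Definition 1.** A density $p$ is *regular* if it is bounded above and away from zero on each $[\epsilon,1]$, and is of one of the following two types.

- *Power type.* Near $0$, $p$ lies between two positive multiples of a function that is regularly varying at $0$ with index greater than $-1$. In this case we put $\beta=0$.
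- *Flat type.* Near $0$, $p$ is $C^2$. As $x\downarrow0$, the function $\alpha(x)=xp'(x)/p(x)$ increases to $\infty$, and $x\alpha'(x)/\alpha(x)\to-\beta$ for some $\beta\in[0,\infty)$.

No smoothness is required away from the origin. The criterion is the behavior of the series
$$\sum_{k\ge2}\frac{\log k}{|\log P(N\ge k)|}. \tag{3}$$

### 4.2 Estimation under Unrestricted Warping

Below, $\|\cdot\|_\infty$ is the supremum norm on $[0,1]$.

**Theorem 2.** *There is an estimator $\check G$, computed from the $n$ counts alone, such that the following holds for every regular density $p$.*

1. *If (3) diverges, no other regular density gives the same law of $N$, and $\|\check G-G\|_\infty\to0$ almost surely. The error does not depend on the warping functions, even if they depend on the events.*
2. *If (3) converges, there is a regular density $\tilde p\ne p$ that gives the same law of $N$. For every $n$ and every estimator based on the complete trials, there are a template and a warping law satisfying Assumptions 2 and 3 such that, under $p$ or under $\tilde p$, the error in $\|\cdot\|_\infty$ is at least $\frac12\|G-\tilde G\|_\infty$ with probability at least $1/3$.*

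The proof rests on three propositions, proved in Appendices B, C and D.

**Proposition 1.** *There are sets of densities $\mathcal P_1\subset\mathcal P_2\subset\cdots$, compact in the metric $\|G-\tilde G\|_\infty$, with the following property. Every regular $p$ for which (3) diverges lies in $\bigcup_r\mathcal P_r$, and no other member of this union gives the same law of $N$.*

**Proposition 2.** *If $p$ is regular and (3) converges, there is a regular $\tilde p\neq p$, equal to $p$ on $(0,2/3)$, that gives the same law of $N$.*

**Proposition 3.** *Suppose that the laws of $N$ under two regular densities are at total variation distance $d$. For every $\epsilon>0$, there are a template and a warping law satisfying Assumptions 2 and 3 under which the two laws of a complete trial are at distance at most $d+\epsilon$.*

*Proof of Theorem 2.* Apply Algorithm 2 to the counts, viewed in the compact space $\{0,1,\dots,\infty\}$, with $\Theta_r=\mathcal P_r$. Continuity follows from $|G_k(1)-\tilde G_k(1)|\le k\|G-\tilde G\|_\infty$. Lemma 4 and Proposition 1 give consistency. A regular density with the same count law as $p$ has the same series (3), so Proposition 1 also gives uniqueness.

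For Part 2, take $\tilde p$ from Proposition 2 and apply Proposition 3 with $\epsilon=1/(3n)$. The two laws of the whole sample are within $1/3$ in total variation. No estimate is strictly within $\frac12\|G-\tilde G\|_\infty$ of both $G$ and $\tilde G$. Hence the two error probabilities sum to at least $2/3$. ∎

Uniform estimation is slow even when it is possible.

**Corollary 1.** *For every regular $p$ there is $c>0$ with the following property. For all large $n$, there are a regular $\tilde p$ with $|\tilde p-p|\le p/2$, and a template and warping law satisfying Assumptions 2 and 3, such that every estimator has error at least $c\log\log n/\log n$ in $\|\cdot\|_\infty$ with probability at least $1/3$ under $p$ or under $\tilde p$.*

*Proof.* The Hobby–Rice theorem [10] states that any $k$ integrable functions on an interval are orthogonal to some $\pm1$-valued function $\delta$ with at most $k$ sign changes. Apply it on $[2/3,1]$ to the functions $G_j(1-x)$, $0\le j<k$. Set $\tilde p=p+\eta\delta$ with $\eta=\frac12\inf_{[2/3,1]}p$. Since $\delta*\delta=0$ on $[0,1]$,
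$$\tilde G_j(1)=G_j(1)+j\eta\,(\delta*G_{j-1})(1),\qquad j\ge1. \tag{4}$$
Thus $\tilde G_j(1)=G_j(1)$ for $j\le k$. The count laws are therefore within $G_k(1)$ in total variation, and $G_k(1)\le e^{-c'k\log k}$ by (8) below. The longest interval on which $\delta$ is constant gives $\|G-\tilde G\|_\infty\ge\eta/(6k+6)$. Take $k$ to be a large multiple of $\log n/\log\log n$, and use Proposition 3 as before. ∎

## 5 Examples

Theorem 1 applies to every law in the following table. The orders in the middle column follow from (8).

| Interval law | Order of $-\log P(N\ge k)$ | Series (3) |
|---|---|---|
| Exponential, gamma, Weibull, log-logistic, and their finite mixtures | $k\log k$ | diverges |
| Lognormal | $k\log^2k$ | diverges |
| Regular, with $p(x)=\exp(-\log^q(1/x))$ near $0$ and $q>1$ | $k\log^qk$ | diverges iff $q\le2$ |
| Inverse Gaussian | $k^2$ | converges |

By the first row, a renewal process with a regular density is Poisson on the window as soon as its total count is Poisson. The inverse Gaussian law is the interval law of an integrate-and-fire neuron driven by Brownian motion with drift. It is identifiable under each warping law satisfying Assumptions 2 and 3, but no number of trials suffices for all such laws at once.

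## 6 Discussion

For renewal processes without dead time, independent compositional noise with bounded slopes can be separated from the randomness of the intervals, even when a typical trial has few events. For regular densities, the series (3) marks exactly when the separation can be made uniformly in the noise.

Our estimators rely on rare trials and are designed to prove consistency. We give no upper bounds on their rates, and Corollary 1 shows that fast uniform rates need further assumptions. One case of exact identifiability remains open: the series (3) converges, and the warping is independent of the events but violates Assumption 3. Models in which the total clock time also varies between trials are not covered.

## Appendix

We extend $p$ by zero beyond $1$, which does not change $G_k$ on $[0,1]$. Put
$$\varphi(s)=\int_0^1e^{-sx}p(x)\,dx,\qquad\psi=-\log\varphi,\qquad m=\psi',\qquad\sigma^2=-\psi''.$$
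For real $\theta$, the numbers $m(\theta)$ and $\sigma^2(\theta)$ are the mean and variance of the tilted density $e^{-\theta x}p(x)/\varphi(\theta)$. The Laplace transform of $G_k$ is $\varphi^k/s$. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants.

### A. The Laplace transform of a regular density

**Lemma 5.** *Let $p$ be regular. There is a nondecreasing function $a:(0,\infty)\to[1,\infty)$, with $a(\theta)/\theta$ nonincreasing, such that for large $\theta$ and all real $y$,*
$$m\asymp a/\theta,\qquad\sigma^2\asymp a/\theta^2,\qquad a=\theta^{\beta/(1+\beta)+o(1)}, \tag{5}$$
$$|\varphi(\theta+iy)|\le\varphi(\theta)\exp\big(-c\min\{a,\ \log(1+ay^2/\theta^2)\}\big). \tag{6}$$
*The series (3) diverges if and only if $\int^\infty d\theta/(\theta a(\theta))=\infty$. If $p$ is of flat type, then $a\to\infty$, and for each fixed $L$ the function $\psi$ is analytic on $|s-\theta|\le L/\sigma(\theta)$ for large $\theta$. Uniformly on this disc,*
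$$\psi''(s)=-(1+o(1))\,\sigma^2(\theta). \tag{7}$$

*Proof.* **Power type.** Take $a\equiv1$, and let $\nu>-1$ be the index. Under the tilted law, $\theta X$ has density proportional to $e^{-u}p(u/\theta)/p(1/\theta)$. By Potter's bounds [5, Theorem 1.5.6], this density is at least $c$ on $[1,2]$ and at most $C(u^{\nu-\epsilon}+u^{\nu+\epsilon})e^{-u}$ everywhere, with $\nu-\epsilon>-1$. This gives (5). The uniform component on $[1,2]$ gives (6).

**Flat type.** For large $\theta$, let $x_\theta$ be the solution near $0$ of $\alpha(x)/x=\theta$. Put $a=\alpha(x_\theta)=\theta x_\theta$, and extend $a$ as a constant to small $\theta$. The two monotonicity properties are immediate. The growth of $a$ follows from $\alpha(x)=x^{-\beta+o(1)}$.

We have $(\log p)''=-(1+\beta+o(1))\alpha(x)/x^2$, so $\log p$ is concave on some $(0,x_0]$. Substitute
$$x=x_\theta+\frac{x_\theta}{\sqrt{(1+\beta)a}}\,u .$$
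Then $\log p(x)-\theta x$, minus its value at $u=0$, tends to $-u^2/2$ locally uniformly. By concavity, its exponential is eventually at most $C_Le^{-L|u|}$ for $x\le x_0$, for every fixed $L$. The part $x>x_0$ is negligible, because $\varphi(\theta)=e^{-o(\theta)}$ and $\sqrt a/x_\theta=o(\theta)$. Hence the moment generating function of $u$ tends to $e^{\zeta^2/2}$, locally uniformly for $\zeta\in\mathbb C$. This proves (5) and (7), and it proves (6) for $\sigma|y|\le L$.

On $(0,x_0]$ the tilted density is unimodal with height at most $C/\sigma$. Integration by parts gives
$$|\varphi(\theta+iy)|/\varphi(\theta)\le C/(\sigma|y|)+e^{-c\theta}.$$
With $L$ large, this proves (6) for $\sigma|y|>L$.

**The series.** If $U_k\le1$, at least half of the $k$ intervals are at most $2/k$. Therefore
$$G(1/k)^k\le G_k(1)\le2^kG(2/k)^{k/2}. \tag{8}$$
Put $V(v)=-\log G(e^{-v})$. By (8), the series (3) diverges if and only if $\int^\infty v\,dv/V(v)=\infty$. In the power case $V(v)\asymp v$, so this integral diverges.

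In the flat case put $A(v)=\alpha(e^{-v})$, which is the derivative of $-\log p(e^{-v})$. Since $\frac x2p(\frac x2)\le G(x)\le xp(x)$ near $0$, we get
$$cvA(v/2)\le V(v)\le CvA(2v).$$
The condition becomes $\int^\infty dv/A(v)=\infty$. Now substitute $\theta=e^vA(v)$, for which $a(\theta)=A(v)$ and $d\theta/\theta=(1+\beta+o(1))\,dv$. ∎

### B. Proof of Proposition 1

Let $\mathcal P_r$ consist of the functions $p$ with $0\le p(x)\le rx^{1/r-1}$ and $1/r\le\int_0^1p\le1$ that satisfy the following condition. There is a nondecreasing $a\ge1$, with $a(\theta)/\theta$ nonincreasing, such that for all $\theta\ge r$,
$$a\le\theta^{1/3},\qquad a/r\le\theta m\le ra,\qquad\sigma\le rm,\qquad\text{and (6) holds with }c=1/r .$$
Every sequence in $\mathcal P_r$ has a subsequence along which $p$ converges weakly in $\mathbb L^1$ and, by Helly's theorem, $a$ converges pointwise. All the conditions pass to the limit, and $G$ converges uniformly. So $\mathcal P_r$ is compact.

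If $p$ is regular and (3) diverges, Lemma 5 shows that $\beta=0$, that $p$ lies in some $\mathcal P_r$, and that $\int^\infty d\theta/(\theta a)=\infty$. We prepare for the uniqueness proof with two lemmas. Write $a=a(\theta)$ and
$$\omega(y)=\theta\min\big\{1,\ a^{-1}\log(1+1/a+|y|/\theta)\big\}.$$
Then $\omega(y)\ge\omega(0)\ge\theta/(2a^2)\ge\theta^{1/3}/2$, and $\omega(y)=\theta$ for $|y|\ge\theta e^a$.

**Lemma 6.** *Let $p\in\mathcal P_r$, let $\theta$ be large, and put $z=1/\varphi(\theta)$. There is $\kappa_0>0$, independent of $\theta$, such that for $\zeta=\xi+iy$ with $|\xi|\le\kappa_0\omega(y)$,*
$$|1-z\varphi(\theta+\zeta)|\ge c\min\{m|\zeta|,\ 1/a\}. \tag{9}$$
*For small $m|\zeta|$ we have $1-z\varphi(\theta+\zeta)=m\zeta+O(m^2|\zeta|^2)$. Moreover,*
$$\sum_{k\ge1}z^kG_k(1)=(1+o(1))\frac{e^\theta}{\theta m}. \tag{10}$$

*Proof.* For $|\xi|\le\theta/2$ we have $m(\theta+\xi)\asymp m$. Hence $z\varphi(\theta+\xi)\le e^{Cm|\xi|}$ and $|z\varphi''(\theta+\zeta)|\le Cm^2e^{Cm|\xi|}$. This gives the expansion, and so (9) holds when $m|\zeta|\le\epsilon$ for a small constant $\epsilon$. If $m|y|\le\epsilon/2$, then $m\omega(y)\le C$, so this case applies once $\kappa_0$ is small.

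If $m|y|>\epsilon/2$, then $ay^2/\theta^2\ge c(1/a+|y|/\theta)$. Applying (6) at $\theta+\xi$, with $\kappa_0$ small, gives
$$|z\varphi(\theta+\zeta)|\le\exp\big((C\kappa_0-c)\,a\omega(y)/\theta\big)\le e^{-c'/a}.$$
This proves (9).

The function $\sum_{k\ge1}z^kG_k$ is continuous, with Laplace transform $z\varphi/(s(1-z\varphi))$ for $\operatorname{Re}s>\theta$. Since $p\in\mathbb L^q$ for some $q\in(1,2]$, the Hausdorff–Young and Hölder inequalities give
$$\int_{\operatorname{Re}s=x}|\varphi(s)/s|\,|ds|\le C\qquad(x\ge1). \tag{11}$$
We may therefore invert the transform at the point $1$ along $\operatorname{Re}s=\theta+1$. Fix $0<\kappa\le\min(\kappa_0,1/2)$ and move this line to
$$\mathcal C=\{\theta-\kappa\omega(y)+iy:\ y\in\mathbb R\}.$$
By (9), the only pole crossed is $\theta$, and its residue is $e^\theta/(\theta m)$. On $\mathcal C$ we have $|1-z\varphi|\ge c/a$.

On the part $|y|\le\theta e^a$ of $\mathcal C$ we have $\int|ds|/|s|\le Ca$, so this part contributes $O(a^2e^{\theta-\kappa\omega(0)})$. The rest of $\mathcal C$ is vertical, and by (11) it contributes $O(aze^{(1-\kappa)\theta})$. Here $z=e^{o(\theta)}$, since $m\to0$. Both contributions are $o(e^\theta/a)$, which proves (10). ∎

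The next lemma is where the divergence of the integral is used. It finds real points at which a Laplace transform is not much smaller than it is on $\mathcal C$.

**Lemma 7.** *Let $a$ be as above, with $\int^\infty d\theta/(\theta a)=\infty$. Let $\Delta$ be the Laplace transform of a real function on $[0,\infty)$ whose $\mathbb L^1$ norm is at most $1$ and whose essential support contains $0$. For every $\eta>0$ there are arbitrarily large $\theta$ such that $|\Delta(\theta)|\ge e^{-\eta\theta}$ and*
$$|\Delta(\theta+\xi+iy)|\le|\Delta(\theta)|\exp\big(\eta|\xi|+8\eta\min\{|y|,\omega(y)\}\big) \tag{12}$$
*for all $\xi\ge-\theta$ and all real $y$.*

*Proof.* There are arbitrarily large $b_0$ with $|\Delta(b_0)|\ge e^{-\eta b_0/4}$. Otherwise, the Phragmén–Lindelöf principle in the two quadrants would make $e^{\eta s/4}\Delta(s)$ bounded in the right half-plane. By the Paley–Wiener theorem, the function would then vanish on $[0,\eta/4]$.

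Choose $b_1$ with $\int_{b_0}^{b_1}db/(b\,a(b))=1$, and define for $x\ge0$
$$h(x+iy)=\eta\int_{b_0}^{b_1}\frac{xb^2}{x^2+(b+|y|)^2}\,\frac{db}{b\,a(b)} .$$
This function is continuous, is harmonic in each open quadrant, and vanishes on the imaginary axis and at infinity. It satisfies $0\le h\le\eta x$, $|\partial_xh|\le\eta$ and $h(b_0)\ge\eta b_0/2$.

The function $\log|\Delta|+h$ is subharmonic in each quadrant. It is at most $h$ everywhere, and at least $\eta b_0/4$ at $b_0$. By the maximum principle, it attains its maximum over the half-plane at a real point $\theta$. Since $h(\theta)\le\eta\theta$, we get $\theta\ge b_0/4$ and $|\Delta(\theta)|\ge e^{-\eta\theta}$. Maximality also gives
$$|\Delta(s)|\le|\Delta(\theta)|\,e^{h(\theta)-h(s)}.$$

For $y\ge0$,
$$h(\theta)-h(\theta+iy)=\eta\theta\int_{b_0}^{b_1}\frac{b}{\theta^2+b^2}\cdot\frac{2by+y^2}{\theta^2+(b+y)^2}\cdot\frac{1}{a(b)}\,db .$$
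The three factors are at most $2b/(\theta+b)^2$, $4y/(\theta+b+y)$ and $(\theta+b)/(b\,a(\theta))$, respectively. The difference is therefore at most
$$\frac{8\eta\theta}{a}\int_0^\infty\frac{y\,db}{(\theta+b)(\theta+b+y)}=\frac{8\eta\theta}a\log(1+y/\theta).$$
It is also at most $\eta\theta$. Together with $|\partial_xh|\le\eta$ and symmetry in $y$, this proves (12). ∎

*Proof of uniqueness.* Suppose that $\tilde p\ne p$ lies in $\mathcal P_r$, after enlarging $r$ if necessary, and gives the same count law.

For large $z$, define $\theta_1$ and $\theta_2$ by $z\varphi(\theta_1)=z\tilde\varphi(\theta_2)=1$. By (10),
$$\theta_1-\theta_2=\log\frac{\theta_1m(\theta_1)}{\theta_2\tilde m(\theta_2)}+o(1). \tag{13}$$
In particular, $\theta_1/\theta_2\to1$. When $\theta_1$ is doubled, $\log z$ increases by $\psi(2\theta_1)-\psi(\theta_1)\asymp a(\theta_1)$. Computing the same increase with $\tilde\psi$ shows that $\tilde a\asymp a$. Hence (13) gives $\theta_1-\theta_2=O(1)$.

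Let $t_0<1$ be the left end of the essential support of $p-\tilde p$. Put
$$\ell=1-t_0,\qquad\Delta(s)=\tfrac12e^{t_0s}\big(\varphi(s)-\tilde\varphi(s)\big).$$
Given a large $\theta$, take $z=1/\max\{\varphi(\theta),\tilde\varphi(\theta)\}$, so that $\theta=\max(\theta_1,\theta_2)$. Subtracting the two inversion formulas gives
$$\int_{\operatorname{Re}s=\theta+1}\frac{e^{\ell s}\Delta(s)}{s\,(1-z\varphi(s))(1-z\tilde\varphi(s))}\,ds=0. \tag{14}$$
The functions $\omega$ associated with $(\theta_1,a)$, $(\theta_2,\tilde a)$ and $(\theta,a)$ are comparable. We can thus fix $\kappa\le1/2$ so that (9) applies to both densities between this line and $\mathcal C$. Put $\eta=\ell\kappa/18$, and let $\theta\to\infty$ along the points given by Lemma 7.

Move the line in (14) to $\mathcal C$, where both factors $1-z\varphi$ and $1-z\tilde\varphi$ have modulus at least $c/a$. By (12), the part $|y|\le\theta e^a$ contributes at most
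$$Ca^3e^{\ell\theta}|\Delta(\theta)|\,e^{-\ell\kappa\omega(0)/2}.$$
The bound (11) also holds for $\Delta$, so the remaining part contributes at most $Ca^2e^{\ell(1-\kappa)\theta}$. Since $|\Delta(\theta)|\ge e^{-\eta\theta}$, both contributions are $o(e^{\ell\theta}|\Delta(\theta)|)$.

It remains to compute the residues at $\theta_1$ and $\theta_2$. Pass to a subsequence along which $|\theta_1-\theta_2|\to d\ge0$ and $\Delta(\theta+\zeta)/\Delta(\theta)\to g(\zeta)$ locally uniformly. This is possible by (12) and Montel's theorem. The limit $g$ is entire, is real on the real axis, and satisfies $g(0)=1$ and $|g(\xi)|\le e^{\eta|\xi|}$ for real $\xi$.

Use the expansion in Lemma 6 on the circle $|\zeta|=d+1$. The sum of the residues is
$$\frac{e^{\ell\theta}\Delta(\theta)}{\theta\,m(\theta_1)\,\tilde m(\theta_2)}\left(\frac1{2\pi i}\oint\frac{e^{\ell\zeta}g(\zeta)}{\zeta(\zeta+d)}\,d\zeta+o(1)\right).$$
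The normalized integral equals $(1-e^{-\ell d}g(-d))/d$ if $d>0$, and $\ell+g'(0)$ if $d=0$. Both are positive, because $\eta<\ell$. Also $\theta m\tilde m\asymp a^2/\theta\to0$. The residues therefore dominate the integral over $\mathcal C$, which contradicts (14). ∎

### C. Proof of Proposition 2

By Lemma 5, $p$ is of flat type and $\int^\infty d\theta/(\theta a)<\infty$. For $t\in[1/4,1/3]$ and large real $j$, define $\theta_j(t)$ by $j\,m(\theta_j)=t$, and put
$$H_j(t)=e^{t\theta_j}\varphi(\theta_j)^j .$$
Chernoff's bound and differentiation give
$$G_j(t)\le H_j(t)\ \ (j\text{ an integer}),\qquad\partial_t\log H_j=\theta_j,\qquad\frac{\partial\log\theta_j}{\partial\log j}=\frac{m}{\theta_j\sigma^2}\asymp1. \tag{15}$$
We first separate $G_k$ from its neighbors at exponential cost.

**Lemma 8.** *There are $\epsilon,C_0>0$ such that, for all large $k$ and all $t\in[1/4,1/3]$, some complex function $w$ with $|w|\le e^{C_0k}$ satisfies*
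$$\sum_{|j-k|\le\epsilon k}\left|\frac{(w*G_j)(t)}{H_j(t)}-\mathbf 1_{\{j=k\}}\right|\le\frac14 .$$

*Proof.* Evaluate $a$, $m$ and $\sigma$ at $\theta=\theta_k(t)$. Then $k\asymp\theta/a$, $k\sigma^2\asymp1/\theta$ and $\log\theta=o(k)$. Put $Y=\theta/\sqrt a\asymp1/\sigma$ and $I=[0.6\theta,1.4\theta]$. By (15), we can choose $\epsilon$ so that $\theta_j\in[0.9\theta,1.1\theta]$ whenever $|j-k|\le\epsilon k$. For these $j$, define
$$J_j(v)=\frac1{2\pi i\,H_j(t)}\int_{\theta_j-iY}^{\theta_j+iY}e^{ts}v(s)\varphi(s)^j\,\frac{ds}s .$$
By (7), on this segment, with $s=\theta_j+iy$,
$$e^{ts}\varphi(s)^j=H_j(t)\exp\big(-\tfrac12(1+o(1))\,j\sigma^2(\theta_j)y^2\big). \tag{16}$$
We first construct an entire function $\mu$ such that
$$|\mu(s)|\le\exp\big(o(k)+C\operatorname{dist}(s,I)/a\big),\qquad\sum_j\big|J_j(\mu)-\mathbf 1_{\{j=k\}}\big|\le\tfrac18 . \tag{17}$$

**Case $\beta>1$.** Here $\sqrt\theta=o(a)$. For a large constant $L$, take
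$$\mu(s)=\sqrt{2\pi k\sigma^2}\;s\left(\frac{\sin(L(s-\theta)/a)}{L(s-\theta)/a}\right)^2 .$$
The growth bound is clear. By (16) and dominated convergence, $J_k(\mu)\to1$. For $j\ne k$, (15) gives $|\theta_j-\theta|\ge ca|j-k|$. Hence, for large $k$,
$$|J_j(\mu)|\le\frac{C\theta^{-1/2}}{L^2(j-k)^2}\int e^{2L|y|/a-cy^2/\theta}\,dy\le\frac{C'}{L^2(j-k)^2},$$
with $C'$ independent of $L$. This proves (17).

**Case $\beta\le1$.** Put $\nu=Y/a\asymp k/\sqrt a$. Then $\nu=o(k)$ and $\nu\ge\theta^{1/4-o(1)}$. On the rectangle $|\operatorname{Re}s-\theta|\le\theta/2$, $|\operatorname{Im}s|\le3Y$, formula (7) gives
$$\psi'(s)=m(\operatorname{Re}s)+O(\sigma),\qquad\sigma=o(m).$$
Let $D$ be the smaller rectangle $\operatorname{Re}s\in I$, $|\operatorname{Im}s|\le2Y$. For $s\in D$ and $|u|\le\pi$, solve
$$\partial_uT_u=i/\psi'(T_u),\qquad T_0=s .$$
The speed is $O(\theta/a)=o(Y)$, so the solution stays in the larger rectangle. It is analytic in $s$, and
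$$\psi(T_u(s))=\psi(s)+iu,\qquad\operatorname{Re}(T_u(s)-s)=O(\sigma/m^2)=O(\nu).$$
Define
$$\mu_0(s)=\frac{s\psi'(s)}{2\pi}\int_{-\pi}^\pi e^{t(T_u(s)-s)-iku}\,du ,$$
so that $|\mu_0|\le e^{C\nu}$ on $D$. The substitution $v=T_u(s)$ gives
$$J_j(\mu_0)=\frac1{2\pi}\int_{-\pi}^\pi e^{i(j-k)u}\left[\frac1{2\pi i\,H_j(t)}\int_{T_u(\theta_j-iY)}^{T_u(\theta_j+iY)}e^{tv}\varphi(v)^j\psi'(v)\,dv\right]du .$$
Along the flow, $|\varphi|$ is constant and the real part moves by $o(k)$. By (16) at $y=\pm Y$, moving the endpoints back to $\theta_j\pm iY$ therefore changes the bracket by $O(e^{-ck})$. Consequently,
$$J_j(\mu_0)=J\,\mathbf 1_{\{j=k\}}+O(e^{-ck}),\qquad J=J_k(s\psi')\sim\frac m{\sqrt{2\pi k\sigma^2}}\ge c\,\theta^{-1/2}.$$

Let $e(v)$ be the outward unit normal to $\partial D$ at $v$, viewed as a complex number. Define the entire function
$$\mu(s)=\frac1{2\pi iJ}\oint_{\partial D}\mu_0(v)\,\frac{1-\exp\big(-L\,\overline{e(v)}\,(v-s)/a\big)}{v-s}\,dv .$$
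The fraction has modulus at most $(L/a)\exp(L\operatorname{dist}(s,D)/a)$, which gives the growth bound. For $s$ on the segments defining $J_j$, the exponential has modulus at most $e^{-L\nu}$. With $L$ large, Cauchy's formula gives $|\mu-\mu_0/J|\le e^{-\nu}$ there. Since $\nu$ exceeds a positive power of $k$, (17) follows.

**Replacing $\mu$ by a Laplace transform.** Regard $(1+s/\theta)^2\mu(s)$ as a function of $b=(s-\theta)/(s+\theta)$. By (17), it is bounded by $e^{Ck}$ on $|b|\le1/2$. Let $\Pi$ be its Taylor polynomial of degree $C'k$, with $C'$ a large integer, and put $\mu_1(s)=\Pi(b)/(1+s/\theta)^2$. Cauchy's estimates give
$$|\mu_1-\mu|\le e^{-k}\quad(|b|\le\tfrac14),\qquad|\mu_1(s)|\le\frac{e^{Ck}}{|1+s/\theta|^2}\quad(\operatorname{Re}s\ge0).$$
Hence $\mu_1$ is the Laplace transform of a function $w$ with $|w|\le e^{C_0k}$. The ratio $(w*G_j)(t)/H_j(t)$ is the integral $J_j(\mu_1)$ extended to the whole line $\operatorname{Re}s=\theta_j$. On this line, $|y|\le\theta/4$ implies $|b|\le1/4$. We split the line into three parts.

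- The part $|y|\le Y$ contributes $J_j(\mu)+O(e^{-k})$.
- For $Y<|y|\le\theta/4$, put $v=|y|/Y\in[1,\sqrt a]$. By (6) and (17), $|e^{ts}\mu_1\varphi^j|/H_j(t)$ is at most
$$\exp\big(o(k)+Ckv/\sqrt a-ck\log(1+v^2)\big).$$
Since $a\to\infty$, we have $v/\sqrt a=o(\log(1+v^2))$ uniformly in this range. This part contributes $O(e^{-ck})$.
- By (6), the part $|y|>\theta/4$ contributes $O(e^{Ck}a^{-ck})=O(e^{-k})$.

Summing over $j$ proves the lemma. ∎

**Lemma 9.** *For large $K$, the function $G_K$ is not in the closed span of $\{G_j:j>K\}$ in $\mathbb L^1[0,1/3]$.*

*Proof.* Let $M$ be a large constant, and solve
$$t'(v)=\frac M{\theta_v(t(v))},\qquad t(K)=\frac14 .$$
The substitution $v=1/(3m(\theta))$ has $dv\asymp d\theta/a$. Hence $\int^\infty dv/\theta_v(1/3)<\infty$. Since $\theta_v(t)\ge\theta_v(1/3)$ for $t\le1/3$, the solution stays in $[1/4,1/3]$ for all $v\ge K$ once $K$ is large.

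Put $W_j=e^{-Mj}H_j(t(j))$. For $j,k\ge K$, (15) gives
$$\log\frac{H_j(t(k))}{W_j}=Mk+M\int_j^k\left(\frac{\theta_j(t(v))}{\theta_v(t(v))}-1\right)dv\le Mk-cM\frac{(j-k)^2}{\max(j,k)}. \tag{18}$$
For the inequality we used $\theta_j/\theta_v\le(j/v)^c$ when $j\le v$, and $\theta_j/\theta_v\ge(j/v)^c$ when $j\ge v$. Equality holds in (18) when $j=k$.

Let $g=\sum_{j\ge K}c_jG_j$ be a finite sum. Let $A=\max_j|c_j|W_j$, attained at $j=k$. Take $w$ from Lemma 8 with $t=t(k)$. For $|j-k|>\epsilon k$ we use the bound $|(w*G_j)(t)|\le e^{C_0k}H_j(t)$. Then (18) gives
$$|(w*g)(t)|\ge Ae^{Mk}\Big(1-\frac14-e^{C_0k}\sum_{j\ge1}e^{-c'M\max(j,k)}\Big),$$
where $c'>0$ does not depend on $M$. Choose $M\ge C_0$ with $c'M\ge C_0+1$, and then take $K$ large. The last factor is at least $1/2$, while the left side is at most $e^{C_0k}\|g\|_{\mathbb L^1[0,1/3]}$. Therefore
$$|c_K|W_K\le A\le2\|g\|_{\mathbb L^1[0,1/3]},$$
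which proves the lemma. ∎

By the Hahn–Banach theorem, there is a nonzero bounded real function $b$ on $[0,1/3]$ with $(b*G_j)(1/3)=0$ for all $j>K$. Define
$$\delta(x)=(b*p^{*(K+1)})(x-2/3),\qquad 2/3\le x\le1,$$
and $\delta=0$ elsewhere. Titchmarsh's convolution theorem states that the left ends of supports add under convolution. Since $0$ is in the support of $p$, the bounded function $\delta$ is nonzero. For every $j\ge0$,
$$(\delta*G_j)(1)=(b*G_{j+K+1})(1/3)=0 .$$
In particular, $\int\delta=0$. Thus $\tilde p=p+\eta\delta$ is a regular density for small $\eta>0$. Formula (4) holds for any $\delta$ supported in $[2/3,1]$, and it shows that $\tilde G_j(1)=G_j(1)$ for all $j$. ∎

### D. Proof of Proposition 3

All distances in this section are in total variation. The induction follows the idea of [11].

**Lemma 10.** *Consider two absolutely continuous laws on increasing $k$-tuples of real numbers. For every $\epsilon>0$, there is an independent random increasing diffeomorphism of $\mathbb R$ whose application brings them within $\epsilon$ of each other. It is a finite composition of maps $x\mapsto\sinh(Mx)$, with $M$ deterministic, and translations by bounded random amounts.*

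*Proof.* For $k=1$, add a uniform variable on $[0,L]$ with $L$ large.

Suppose that the claim holds for $k$, and consider tuples $x_0<x_1<\dots<x_k$. First apply a random map that brings the two laws of $(x_1,\dots,x_k)$ within $\epsilon$. Then translate so that $x_0>0$ with probability at least $1-\epsilon$ under both laws. The joint laws remain absolutely continuous. Put
$$y_j=M^{-1}\log\big(2\sinh(Mx_j)-2\sinh(Mx_0)\big),\qquad1\le j\le k .$$
On $\{0<x_0<\dots<x_k\}$, the injective map $x\mapsto(x_0,y_1,\dots,y_k)$ tends to the identity locally in $C^1$ as $M\to\infty$. The image of any integrable density therefore converges to that density in $\mathbb L^1$, as one sees by approximating with continuous compactly supported functions. So for large $M$, the two laws of the differences
$$\big(\sinh(Mx_j)-\sinh(Mx_0)\big)_{1\le j\le k}$$
are within $4\epsilon$.

Apply $\sinh(M\cdot)$ and then add a uniform variable on $[0,L]$. The translation leaves the differences unchanged. As $L\to\infty$, the joint law of the first point and the differences approaches the product of the uniform law and the law of the differences. The two laws are thus eventually within $5\epsilon$. Since $\epsilon$ is arbitrary, the induction is complete. ∎

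Choose $K$ and $\eta>0$ so that, with probability at least $1-\epsilon$ under both densities, $N\le K$ and $U_1,\dots,U_N\in[\eta,1-\eta]$. Given $N=k$, these points have a joint density.

Identify $(0,1)$ with $\mathbb R$ by the logit map, and apply Lemma 10 successively for $k=1,\dots,K$. A further independent random map never increases a distance. We obtain a random diffeomorphism $Q_0$ of $(0,1)$ that brings the two conditional laws given $N=k$ within $\epsilon$, for every $k\le K$.

It remains to correct $Q_0$ near the endpoints. Let $0\le\chi\le1$ be continuous, equal to $1$ on $[\eta,1-\eta]$, and zero near $0$ and $1$. Define $Q(0)=0$ and
$$Q'=\chi Q_0'+(1-\chi)\big(c_0\mathbf 1_{[0,\eta]}+c_1\mathbf 1_{[1-\eta,1]}\big),$$
where $c_0,c_1>0$ are chosen so that $Q=Q_0$ on $[\eta,1-\eta]$ and $Q(1)=1$. Then $Q\in\Gamma$, and the two laws of the trial (1) are within $d+C\epsilon$ for an absolute constant $C$.

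The function $Q'$ depends continuously on finitely many parameters in a compact set. It therefore lies between two deterministic positive constants. Finally, define the template and the warping by
$$\sqrt{(F^{-1})'}=\frac{E\sqrt{Q'}}{\|E\sqrt{Q'}\|},\qquad\gamma^{-1}=Q\circ F .$$
By the chain rule, Assumptions 2 and 3 hold. ∎

For the classical theorems of complex analysis used in the Appendix, see [12].
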